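\documentclass{amsart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}
\RequirePackage[colorlinks,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bN{{\mathbb N}}
\def\bR{{\mathbb R}}
\def\bS{{\mathbb S}}
\def\bE{{\mathbb E}}
\def\bP{{\mathbb P}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\eps{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Optimal log-loss on metric spaces]
{Optimal out-of-sample log-loss on metric spaces and limits of forecasting in seismology}
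\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Density estimators are routinely ranked by their out-of-sample log-loss, even for data, such as earthquake locations, whose law may have no density. We study the best attainable log-loss without any smoothness assumption. On a compact doubling space with a Gaussian heat kernel we construct a kernel estimator that needs no tuning. Its bandwidths are the edge lengths of a minimum spanning tree of the sample. For every law of finite logarithmic energy, its risk is at most the expected Kozachenko--Leonenko statistic, plus a constant and an explicit lacunarity term. This term is bounded for reverse doubling laws and unavoidable in general. No kernel estimator beats the same statistic by more than a constant, whatever its bandwidths and weights. On a closed Riemannian manifold no estimator of any kind does so, even if it knows the law up to a bi-Lipschitz deformation close to the identity. For an arbitrary catalogue of $n$ points on a $d$-manifold, with tree edge lengths $h_j$, the corresponding minimax total loss is $\sum_j\log(nh_j^d)+O(n)$, and we find the price of not knowing the catalogue. As an application, we obtain the optimal probability gain for data on fractal sets and on smooth plate boundaries.
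\end{abstract}


\maketitle

\section{Introduction}\label{S:intro}

Data often fill only a very thin part of the space in which they are recorded. Earthquakes follow faults and plate boundaries, and their locations show fractal scaling \citep{Kagan07}. Galaxies gather along filaments, and high-dimensional observations are frequently modelled as lying on a submanifold. A forecast of the next observation is nevertheless issued as a density on the whole space. It is judged by its values at points that were not used to build it.

Let $X_0,X_1,\dots,X_n$ be iid with law $P$ on a metric space $\cM$ with a reference probability measure $\mu$. An \emph{estimator} is a jointly measurable function $\hat f(y)=\hat f(X_1,\dots,X_n;y)$ which is a probability density in $y$ with respect to $\mu$. Its \emph{out-of-sample log-loss} and its \emph{probability gain} are
\begin{equation}\label{risk}
\ell_n(\hat f,P):=\bE\big[-\log\hat f(X_0)\big],\qquad G_n(\hat f,P):=\exp\big(-\ell_n(\hat f,P)\big).
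\end{equation}
The gain is a standard measure of skill in earthquake forecasting \citep{Kagan09,WHJK}. The loss is at least the entropy of $P$, and this is how the limit of predictability is usually defined; see \cite{ZS}. For singular $P$, however, the entropy is $-\infty$, and the Kullback--Leibler divergence between $P$ and every estimator is $+\infty$. The loss (\ref{risk}) still makes sense. We ask how small it can be made with $n$ observations, and by which estimator.

Kernel estimators generated by a self-adjoint operator on a metric space were introduced by \cite{CGKPP}. Our starting point is \cite{CGW}, who bounded their pointwise error on H\"older classes and then compared them by held-out log-loss on a global earthquake catalogue. The best scores came from sending the smoothness parameter to zero, which suggests that these data need a different theory. Results on complex domains and manifolds \citep{BK,KN}, or on unknown submanifolds \citep{BH}, concern regular densities and other losses. The theory of the log-loss \citep{Hall,YB,BFR} compares the estimator with a true density. Nearest neighbour bandwidths go back to \cite{BMP} and have been very successful in seismology \citep{HKJ,WHJK}, although for the $L^1$ loss \cite{DL} showed that variable bandwidths cannot be tuned optimally from the data. Guarantees that are optimal law by law are known for the log-loss on a discrete alphabet \citep{OS} and for the Wasserstein loss \citep{FMST}. We know of no such guarantee for the log-loss of singular laws.

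\vspace{0.2cm}

We work in the compact case of the setting of \cite{CKP}.

\vspace{0.2cm}

I. The metric space $(\cM,\rho)$ is compact, of diameter $1$, and $\mu$ is a Borel probability measure. We write $|B(x,r)|$ for the measure of the open ball $B(x,r)$.

\noindent
(i) \emph{Doubling:} There are $c_0,d>0$ such that
\begin{equation}\label{doubling}
0<|B(x,\lambda r)|\le c_0\lambda^d|B(x,r)|,\qquad x\in\cM,\ r>0,\ \lambda\ge1.
\end{equation}

II. There is a non-negative self-adjoint operator $L$ on $L^2(\mu)$ whose semigroup $e^{-tL}$ has a symmetric kernel $p_t$ with the following properties.

\noindent
(ii) \emph{Positivity and Gaussian bound:}
$$0\le p_t(x,y)\le g_t(x,y):=\frac{c_1\exp(-c_2\rho^2(x,y)/t)}{(|B(x,\sqrt t)||B(y,\sqrt t)|)^{1/2}}.$$

\noindent
(iii) \emph{H\"older continuity:} For some $\alpha>0$ and whenever $\rho(y,y')\le\sqrt t$,
$$|p_t(x,y)-p_t(x,y')|\le\big(\rho(y,y')/\sqrt t\big)^\alpha g_t(x,y).$$

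\noindent
(iv) \emph{Markov property:} $\int_\cM p_t(x,y)\,d\mu(y)=1$.

\vspace{0.2cm}

We speak of the \emph{manifold case} when $\cM$ is a smooth connected closed Riemannian manifold of dimension $d$, with its geodesic distance, normalized volume and Laplace--Beltrami operator. The sphere $\bS^2$, suitably rescaled, is the main example. In this case $|B(x,r)|\sim r^d$ for $r\le1$.

Let $R_n$ be the distance from $X_0$ to the nearest of $X_1,\dots,X_n$, and set
\begin{equation}\label{An}
A_n(P):=\bE\log\big(n|B(X_0,R_n)|\big).
\end{equation}
Up to Euler's constant, this is the mean of the entropy estimator of \cite{KL}. For singular laws there is no finite entropy for it to estimate. We show that it measures the best possible forecast instead.

The paper has three \emph{aims}.

$(\alpha)$ To prove that $A_n(P)$ is the optimal log-loss, up to a constant and a lacunarity term that is bounded for all reverse doubling laws. One explicit estimator attains it. The lower bound holds for all kernel estimators on every space as above, and for all estimators in the manifold case; Theorem \ref{T:main}.

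$(\beta)$ To remove independence, which aftershocks violate. For every finite catalogue we determine the local minimax loss up to a constant per event, and we find the price of adaptation to the same precision; Theorem \ref{T:cat}.

$(\gamma)$ To apply this to data on a set of dimension $D<d$. The optimal gain is of order $n^{(d-D)/D}$, and the H\"older bandwidths miss it by a power of $n$. When two dimensions are present, so does every single bandwidth. If the set is known up to a $C^s$ deformation, the optimal gain becomes $n^{s(d-D)/D}$; Section \ref{S:seis}.

\vspace{0.2cm}

Section \ref{S:back} contains the background and the estimator. The main results are proved in Sections \ref{S:main} and \ref{S:cat}.

\vspace{0.2cm}

\noindent
\emph{Notation}: The letter $c$ stands for positive constants that may change from line to line. Unless we say otherwise, they depend only on $(\cM,\rho,\mu,L)$ and on their subscripts. We write $a\sim b$ if $a/b$ lies between two such constants. A set is $r$-separated if its points are at mutual distances at least $r$. The image of $P$ under $\phi$ is $\phi_*P$. We set $\ell_n=+\infty$ if the positive part of the loss is not integrable.

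\section{Kernels and spanning trees on metric spaces}\label{S:back}

\subsection{Kernels}
For $h>0$ and $\tau>d$ let
$$\cD_{h,\tau}(x,y):=|B(x,h)|^{-1}\big(1+\rho(x,y)/h\big)^{-\tau}.$$
Summing over dyadic annuli gives $\int\cD_{h,\tau}(x,y)\,d\mu(y)\le c_\tau$. From Assumption II we need only that $p_t$ is a symmetric Markov kernel and that, for some $c_\diamond>0$,
\begin{equation}\label{heat}
p_{h^2}\le c_\tau\cD_{h,\tau},\qquad p_{h^2}(x,y)\ge\frac{c}{|B(x,h)|}\quad\text{if }\rho(x,y)\le c_\diamond h.
\end{equation}
These bounds are standard. The first follows from (i) and (ii). It implies that $p_{h^2/2}(x,\cdot)$ has mass at least $1/2$ on some ball $B(x,ch)$. By Cauchy--Schwarz, $p_{h^2}(x,x)=\int p_{h^2/2}(x,y)^2d\mu(y)\ge c/|B(x,h)|$, and (iii) gives the second bound.

We use the heat kernel at a random time whose logarithm has a Cauchy law. For $\theta\ge1$ and $h>0$ put
$$w(u)=w_\theta(u):=\frac{\theta}{\pi(\theta^2+u^2)},\qquad \cK_h(x,y):=\int_\bR p_{h^2e^{2u}}(x,y)\,w(u)\,du.$$
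Thus $\cK_h$ is the kernel of the spectral multiplier $k(h\sqrt L)$ with symbol $k(\lambda)=\int\exp(-\lambda^2e^{2u})w(u)\,du$, and $\cK_h(x,\cdot)$ is a probability density. The weight $w$ plays the role of a universal code for the scale, in the spirit of \cite{Rissanen}. Note that $|w'|\le w$. Restricting the integral to $he^u\in[2R/c_\diamond,2eR/c_\diamond]$ and using (\ref{heat}) and (\ref{doubling}), we get for all $h,R>0$ and $\theta\ge1$
\begin{equation}\label{Klower}
\cK_h(x,y)\ge c\,\frac{w(\log(h/R))}{|B(y,R)|}\qquad\text{if }\rho(x,y)\le2R.
\end{equation}

\subsection{Minimum spanning trees}
Let $S\subset\cM$ have $n$ points. Fix a minimum spanning tree of $S$, with edges $\{x_j',x_j''\}$ of lengths $h_j$, $1\le j\le n-1$. Ties may be broken in any measurable way. We use three classical facts; see \cite{GR} for the link with single linkage clustering.

\smallskip
(T1) Deleting the edges longer than $r$ leaves the connected components of the graph that joins all points of $S$ at distance at most $r$.

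(T2) If $\emptyset\ne\Gamma\subsetneq S$, some edge of length $\rho(\Gamma,S\setminus\Gamma)$ joins $\Gamma$ to $S\setminus\Gamma$.

(T3) The tree minimizes the product of the edge lengths among spanning trees.
\smallskip

Let $N(r)$ be the largest size of an $r$-separated subset of $S$. Then
\begin{equation}\label{packing}
N(r)\le1+\#\{j:h_j\ge r\}+\frac2r\sum_{j:\,h_j<r}h_j.
\end{equation}
Indeed, delete the edges of length at least $r$. A remaining subtree of total length $\lambda$ is traversed by a closed walk of length $2\lambda$, so it contains at most $1+2\lambda/r$ of the separated points. The integral of the last term of (\ref{packing}) over $(0,1]$ with respect to $dr/r$ is at most $2n$.

For $n\ge2$ and $x\in S$ let $r_x:=\rho(x,S\setminus\{x\})$. The \emph{lacunarity} of $S$ is
\begin{equation}\label{DeltaS}
\Delta(S):=\frac1n\Big(\sum_{j=1}^{n-1}\log h_j-\sum_{x\in S}\log r_x\Big).
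\end{equation}
Rooting the tree and comparing $r_x$ with the edge from $x$ to its parent shows that $\Delta(S)\ge0$. The lacunarity is large when $S$ has many clusters that are far smaller than the gaps around them.

\subsection{Kernel density estimators}

\begin{definition}\label{D:tree}
The \emph{spanning tree estimator} of a set $S$ of $n\ge1$ points is
\begin{equation}\label{est}
\hat f^\theta(y)=\hat f^\theta_S(y):=\frac1{2n}\sum_{j=1}^{n-1}\big(\cK_{h_j}(x_j',y)+\cK_{h_j}(x_j'',y)\big)+\frac1{n^2}\sum_{x\in S}\cK_1(x,y).
\end{equation}
\end{definition}

This is a probability density. The default choice is $\theta=1$; other values serve only to sharpen the lacunarity term. We compare (\ref{est}) with the following large class.

\begin{definition}\label{D:type}
Fix $C_0\ge1$ and $\tau>d$. A non-negative estimator $\hat f$, not necessarily normalized, is of \emph{kernel type} if for every sample there is a probability measure $\zeta$ on $\{1,\dots,n\}\times(0,\infty)$ such that
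$$\hat f(y)\le C_0\int\cD_{h,\tau}(X_i,y)\,d\zeta(i,h),\qquad y\in\cM.$$
\end{definition}

The weights and bandwidths encoded in $\zeta$ may depend in any way on the sample and on $P$. For suitable $C_0$ and $\tau$, the class contains (\ref{est}) and the estimators with nearest neighbour bandwidths. It also contains the spectral estimators of \cite{CGW} after rectification by a positive floor, since $\cD_{2,\tau}\ge(2/3)^\tau$.

\subsection{Laws and their deformations}
Let $\cP$ be the set of Borel probability measures on $\cM$ with $\iint\log(1/\rho)\,dP\,dP<\infty$. For $P\in\cP$ the sample points are almost surely distinct and $A_n(P)$ is finite. In the manifold case $\cP$ is exactly the set where $A_n$ is finite. With $R_m:=\min_{1\le i\le m}\rho(X_0,X_i)$ and $R_0:=1$, the \emph{lacunarity} of $P$ is
\begin{equation}\label{DeltaP}
\Delta_n(P):=\frac1{n+1}\sum_{m=0}^n\bE\log\frac{R_m}{R_n}.
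\end{equation}
If $R_m$ decays like $m^{-1/D}$, then $\Delta_n(P)$ is about $1/D$.

For $0<\eps\le1$ let $\Phi_\eps$ be the set of homeomorphisms $\phi$ of $\cM$ such that $\phi$ and $\phi^{-1}$ are $(1+\eps)$-Lipschitz and $\rho(\phi(x),x)\le\eps$ for all $x$. The laws $\phi_*P$, $\phi\in\Phi_\eps$, form a small neighbourhood of $P$. They all have the same local dimensions and the same multifractal spectrum.

\section{Density estimation under the log-loss}\label{S:main}

For $\theta\ge1$ and $t\ge0$ put $\Lambda_\theta(t):=\log\theta+2\log(1+t/\theta)$. This function is increasing and concave in $t$, and
$$\Lambda_1(t)=2\log(1+t),\qquad \Lambda_{1+t}(t)\le\log(1+t)+2\log2.$$
Here is the main result. None of its constants depends on $P$, $n$ or $\theta$.

\begin{theorem}\label{T:main}
Let $P\in\cP$, $n\in\bN$ and $\theta\ge1$.

{\rm(a)} The spanning tree estimator satisfies
$$\ell_n(\hat f^\theta,P)\le A_n(P)+\Lambda_\theta(\Delta_n(P))+c.$$

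{\rm(b)} Every estimator of kernel type satisfies $\ell_n(\hat f,P)\ge A_n(P)-c_{C_0,\tau}$.

{\rm(c)} In the manifold case, for every $0<\eps\le1$,
\begin{align*}
A_n(P)-c_\eps&\le\inf_{\hat f}\sup_{\phi\in\Phi_\eps}\ell_n(\hat f,\phi_*P)\\
&\le\sup_{\phi\in\Phi_\eps}\ell_n(\hat f^\theta,\phi_*P)\le A_n(P)+\Lambda_\theta(\Delta_n(P))+c.
\end{align*}
The infimum is over all estimators, including those that depend on $P$.
\end{theorem}

When $\Delta_n(P)$ is bounded, the optimal gain is therefore of order $e^{-A_n(P)}$, and $\hat f^1$ attains it with no knowledge of $P$. The next proposition shows that this condition is mild.

\begin{proposition}\label{P:lac}
{\rm(a)} Suppose that $P$ is reverse doubling: for some $0<\lambda<1$,
\begin{equation}\label{RD}
P(B(x,\lambda r))\le\tfrac12P(B(x,r)),\qquad x\in\supp P,\ 0<r\le1.
\end{equation}
Then $P\in\cP$ and $\Delta_n(P)\le c\log(1/\lambda)$ for all $n$.

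{\rm(b)} Suppose only that $I:=\iint\rho^{-\beta}dP\,dP<\infty$ for some $\beta>0$. Then both $\Delta_n(P)$ and $\sum_{m=1}^n\Delta_m(P)/m$ are at most $\beta^{-1}\log(nI)$.
\end{proposition}

\begin{proof}
Put $a_m:=\bE\log(1/R_m)$ and $F(r):=P(B(X_0,r))$. Then $a_m$ is the mean of $\int_0^1(1-(1-F(r))^m)\,dr/r$.

(a) Write the integrals over $(0,1]$ as integrals over $r\in(\lambda,1]$ of sums along $\lambda^kr$, $k\ge0$. Along such a sequence $F$ at least halves at each step. Hence $a_1\le2\log(1/\lambda)$ and
$$a_{2m}-a_m\le\bE\int_0^1\min\Big(mF(r),\frac1{mF(r)}\Big)\frac{dr}r\le4\log(1/\lambda).$$
Thus $a_n-a_m\le4\log(1/\lambda)\big(2+\log_2(n/\max(m,1))\big)$, and we average over $m$.

(b) By Jensen's inequality, $a_n\le\beta^{-1}\log\bE R_n^{-\beta}\le\beta^{-1}\log(nI)$. Let $\bar a_n$ be the average of $a_0,\dots,a_n$. Then $\Delta_n=a_n-\bar a_n=n(\bar a_n-\bar a_{n-1})$. Both claims follow, since $0\le\bar a_n\le a_n$.
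\end{proof}

\begin{remark}\label{R:main}
$(\alpha)$ Condition (\ref{RD}) holds for Ahlfors regular measures of any positive dimension, and for doubling measures on a compact connected set that is not a point. With $\lambda/4$ in place of $\lambda$ it extends to all $x\in\cM$, so it passes to finite mixtures. Under Proposition \ref{P:lac}(b), the term $\Lambda_1(\Delta_n)$ is $O(\log\log n)$, and it is bounded on logarithmic average over $n$.

$(\beta)$ Some deformation is needed in Theorem \ref{T:main}(c). An estimator that knows a singular $P$ exactly can make its loss arbitrarily negative.

$(\gamma)$ The theorem determines gains up to constant factors, which we do not optimize. It is informative when the gain is large. It says nothing about rates of convergence for a fixed bounded density.

$(\delta)$ If $\Delta_n(P)$ is unbounded, a gap of $\log(1+\Delta_n(P))$ remains in (c) after optimizing $\theta$, and we do not locate the minimax risk within it for every $P$. Example \ref{E:sharp} shows that the upper end is attained. For catalogues there is no such gap; see Theorem \ref{T:cat}.
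\end{remark}

We prove the upper bound first and then the two lower bounds.

\subsection{Estimation from above}
Let $S$ be finite and non-empty, $y\notin S$ and $R:=\rho(y,S)$. Define $b(y,S)$ as the largest $b\in[0,\log(1/R)]$ such that
\begin{equation}\label{bdef}
\diam\big(S\cap B(y,e^bR)\big)\le e^{-b}R.
\end{equation}
The empty set has diameter zero, so $b=0$ qualifies. The maximum exists because $S$ is finite and the balls are open, and (\ref{bdef}) holds for all smaller $b\ge0$. A large value means that, near $y$, the set $S$ shows no distance comparable to $R$.

\begin{lemma}\label{L:point}
If $S$ has $n$ points, then
$\displaystyle\hat f^\theta_S(y)\ge c\,\frac{w(b(y,S))}{n|B(y,R)|}$.
\end{lemma}

\begin{proof}
Put $H:=n|B(y,R)|\hat f^\theta_S(y)$ and $\omega(h):=w(\log(h/R))$. Call an edge \emph{near} if one of its ends is within $2R$ of $y$. By (\ref{Klower}), $H\ge c\sum\omega(h_j)$, the sum running over the near edges. Since $|w'|\le w$, the function $\omega(h)/h$ is non-increasing. Therefore, if some near edges have lengths at most $\lambda$ and total length at least $\lambda$, then
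\begin{equation}\label{path}
H\ge c\,\omega(\lambda).
\end{equation}

Let $x\in S$ be nearest to $y$. Let $\Gamma$ be the component of $x$ after the edges longer than $R$ are deleted. Suppose first that $\Gamma$ has a point at distance more than $R$ from $x$. Follow the path from $x$ towards it, up to the first vertex at such a distance. Its edges are near, and (\ref{path}) with $\lambda=R$ gives $H\ge cw(0)$. This suffices.

Otherwise every point of $\Gamma$ is within $2R$ of $y$. Put $\sigma:=\rho(\Gamma,S\setminus\Gamma)$, or $\sigma:=1$ if $\Gamma=S$. Then $R\le\sigma\le1$ by (T1). Moreover $H\ge c\,\omega(\sigma)$, by (T2) if $\Gamma\ne S$ and by the last term of (\ref{est}) if $\Gamma=S$. Put $\lambda:=\diam\Gamma\le2R$. If $\lambda>0$, the path between two farthest points of $\Gamma$ gives (\ref{path}). In all cases,
$$H\ge c\,w(\beta),\qquad \beta:=\min\big(\log(\sigma/R),\,|\log(\lambda/R)|\big).$$
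It remains to show that $\beta\le b(y,S)+1$, and we may assume $\beta>1$. As $\lambda\le2R$, we then have $\lambda\le e^{-\beta}R$. The points of $S\setminus\Gamma$ are at distance at least $\sigma-R\ge e^{\beta-1}R$ from $y$, and $e^{\beta-1}R\le\sigma\le1$. Hence $\beta-1$ satisfies (\ref{bdef}).
\end{proof}

The next lemma shows that few points can have a large $b$. It applies both to leave-one-out and to sequential prediction.

\begin{lemma}\label{L:count}
Let $S$ have $n\ge2$ points and let $S'\subset S$ have at least $n/2$ points. For $y\in S'$ let $\emptyset\ne S_y\subset S\setminus\{y\}$. Suppose that, of any two of the sets $S_y\cup\{y\}$, one contains the other. Then
$$\frac1{\#S'}\sum_{y\in S'}-\log w\big(b(y,S_y)\big)\le\Lambda_\theta(\Delta(S))+c.$$
\end{lemma}

\begin{proof}
Write $b_y:=b(y,S_y)$ and $R_y:=\rho(y,S_y)$, and fix $y'\in S_y$ nearest to $y$. For $t\ge2$ and $0<r\le1$ let
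$$F_r:=\{y\in S':b_y\ge t,\ R_y<r\le e^{t-1}R_y\}.$$
Since $b_y\ge t$ implies $e^tR_y\le1$,
\begin{equation}\label{Fr}
(t-1)\,\#\{y\in S':b_y\ge t\}=\int_0^1\#F_r\,\frac{dr}r.
\end{equation}

Let $y,z\in F_r$ be distinct with $\rho(y,z)<r$, named so that $S_y\cup\{y\}\subset S_z\cup\{z\}$. Both $y$ and $y'$ lie in $B(z,2r)\subset B(z,e^tR_z)$, and
$$\rho(y,y')=R_y\ge e^{1-t}r>e^{-t}R_z.$$
As $b_z\ge t$, they cannot both belong to $S_z$. Since $y\in S_z$, we must have $y'=z$. So the graph joining the points of $F_r$ at distance less than $r$ has at most $\#F_r$ edges. By Tur\'an's theorem, $F_r$ has an $r$-separated subset of size at least $\#F_r/3$.

The points of this subset satisfy $r_y\le R_y<r$. It remains $r$-separated when we add all $x\in S$ with $r_x\ge r$. Hence (\ref{packing}) gives
$$\tfrac13\#F_r\le\#\{x:r_x<r\}-\#\{j:h_j<r\}+\frac2r\sum_{j:\,h_j<r}h_j.$$
By (\ref{DeltaS}), the integral in (\ref{Fr}) is thus at most $3n(\Delta(S)+2)$. With $t_0:=12(\Delta(S)+2)$, the proportion of $y\in S'$ with $b_y\ge t$ is therefore at most $\min(1,t_0/t)$, for every $t>0$. Consequently
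$$\frac1{\#S'}\sum_{y\in S'}\log\Big(1+\frac{b_y}\theta\Big)\le\int_0^\infty\frac{\min(1,t_0/t)}{\theta+t}\,dt\le\log\Big(1+\frac{t_0}\theta\Big)+1.$$
The lemma follows from $-\log w(b)\le\log(\pi\theta)+2\log(1+b/\theta)$ and $1+t_0/\theta\le25(1+\Delta(S)/\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}(a)]
Let $S:=\{X_0,\dots,X_n\}$. Apply Lemma \ref{L:point}, exchangeability, and Lemma \ref{L:count} with $S'=S$ and $S_y=S\setminus\{y\}$. This gives
$$\ell_n(\hat f^\theta,P)\le A_n(P)+\bE\Lambda_\theta(\Delta(S))+c\le A_n(P)+\Lambda_\theta(\bE\Delta(S))+c.$$
Joining each $X_m$, $m\ge1$, to the nearest of $X_0,\dots,X_{m-1}$ gives a spanning tree whose $m$th edge length has the law of $R_m$. By (T3), $\bE\sum_j\log h_j\le\sum_{m=0}^n\bE\log R_m$. Also, $r_{X_i}$ has the law of $R_n$ for every $i$. Hence $\bE\Delta(S)\le\Delta_n(P)$.
\end{proof}

\subsection{Estimation from below: kernel estimators}
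Both lower bounds rest on the following inequality. It limits the mass that a forecast can place close to the next observation.

\begin{lemma}\label{L:mass}
Let $S$ be finite and non-empty, and $R(y):=\rho(y,S)$. Let $F$ be a finite measure and $\nu$ a probability measure with $\nu(S)=0$. Then
$$\int\frac{F(B(y,R(y)/3))}{\nu(B(y,R(y)))}\,d\nu(y)\le F(\cM).$$
\end{lemma}

\begin{proof}
The denominator is positive for $\nu$-almost every $y$. For $z\in\cM$ let $E_z:=\{y:\rho(y,z)<R(y)/3\}$. If $y,y'\in E_z$, then $R(y')<\frac32R(z)<2R(y)$, and so $\rho(y,y')<R(y)$. Thus $E_z\subset B(y,R(y))$ for every $y\in E_z$, which gives $\int_{E_z}\nu(B(y,R(y)))^{-1}d\nu(y)\le1$. Now integrate with respect to $dF(z)$.
\end{proof}

We also note that
\begin{equation}\label{rank}
\bE\,P(B(X_0,R_n))\le\frac1{n+1}.
\end{equation}
Indeed, the left side is the probability that one further observation is strictly closer to $X_0$ than all of $X_1,\dots,X_n$.

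\begin{proof}[Proof of Theorem \ref{T:main}(b)]
Fix the sample. Let $g(y):=\int\cD_{h,\tau}(X_i,y)\,d\zeta(i,h)$ and $dF:=g\,d\mu$, so that $F(\cM)\le c_\tau$. If $\rho(y,y')<R(y)/3$, then $\rho(X_i,y')\le\frac43\rho(X_i,y)$ for all $i$, and so $g(y')\ge(3/4)^\tau g(y)$. By (\ref{doubling}),
$$\hat f(y)\,|B(y,R(y))|\le c_{C_0,\tau}F(B(y,R(y)/3)).$$
Lemma \ref{L:mass} shows that $W:=\hat f(X_0)|B(X_0,R_n)|/P(B(X_0,R_n))$ has mean at most $c_{C_0,\tau}$. By Jensen's inequality and (\ref{rank}),
\[
A_n(P)-\ell_n(\hat f,P)=\bE\log W+\bE\log\big(nP(B(X_0,R_n))\big)\le c_{C_0,\tau}.\qedhere
\]
\end{proof}

\subsection{Estimation from below: all estimators}\label{S:all}
We now assume the manifold case. A general estimator may be very irregular on the ball in Lemma \ref{L:mass}; for instance, it may concentrate along a fitted curve. We construct a random deformation under which this does not help. Given the deformed sample, the image of $X_0$ will still be uncertain at scale $R_n$. The idea resembles local nondeterminism for Gaussian processes \citep{Berman}. The difficulty is that the deformation must be Lipschitz and independent of the sample, while $R_n$ may range over arbitrarily many scales.

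Embed $\cM$ isometrically in some $\bR^q$, by Nash's theorem. The Euclidean distance on $\cM$ is comparable to $\rho$. Let $\Pi$ be the nearest point projection onto $\cM$, which is smooth on a tubular neighbourhood. For small $u:\cM\to\bR^q$ put
\begin{equation}\label{phiu}
\phi_u(x):=\Pi(x+u(x)).
\end{equation}
Suppose that $|u|\le\eta$ and that $u$ is $\eta$-Lipschitz, with $\eta$ small. The map $(x,v)\mapsto\Pi(x+v)-x$ is smooth and vanishes at $v=0$. So $\phi_u-\mathrm{id}$ is bounded by $c\eta$ and is $c\eta$-Lipschitz for the Euclidean distance. Hence $\phi_u$ is injective, and it is onto by invariance of domain. It changes lengths of curves by factors $1\pm c\eta$. Therefore $\phi_u\in\Phi_\eps$ if $\eta=\eta(\eps)$ is small enough.

Call a countable family $\Psi=(\psi_\iota)$ of non-negative functions \emph{$\eta$-admissible} if
$$\sum_\iota\psi_\iota(x)\le\eta,\qquad\sum_\iota|\psi_\iota(x)-\psi_\iota(y)|\le\eta\,\rho(x,y),\qquad x,y\in\cM.$$
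The \emph{random deformation} of $\Psi$ is $\phi:=\phi_u$ with $u:=\sum_\iota\xi_\iota\psi_\iota$. Here the $\xi_\iota$ are uniform in the unit ball of $\bR^q$, independent of each other and of everything else.

\begin{lemma}\label{L:move}
There is a constant $c_*$ such that the following holds for small $\eta$. Let the points $X_0,\dots,X_m$ and the $\eta$-admissible family $\Psi$ have any joint law. Suppose that they measurably determine an index $\iota$ with
$$a:=\psi_\iota(X_0)>0,\qquad\psi_\iota(X_1)=\dots=\psi_\iota(X_m)=0.$$
Let $Y_i:=\phi(X_i)$, let $\hat f$ be an estimator based on $Y_1,\dots,Y_m$, and let $d\hat F:=\hat f\,d\mu$. Then, for a random variable $W\ge0$ with $\bE W\le c$, almost surely
$$\hat f(Y_0)\le W\,a^{-d}\,\hat F(B(Y_0,c_*a)).$$
Moreover $c_*a\le R'/3$, where $R':=\min_{1\le i\le m}\rho(Y_0,Y_i)$.
\end{lemma}

\begin{proof}
Condition on $X_0,\dots,X_m$, on $\Psi$, and on all the coefficients except $\xi_\iota$. This fixes $Y_1,\dots,Y_m$, and hence $\hat f$. Also $Y_0=\Pi(z+a\xi_\iota)$ for a fixed $z$, so $Y_0$ ranges over a fixed set $E$ of diameter less than $c_*a$.

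On the tubular neighbourhood, Lebesgue measure is comparable to the product of $\mu$ and the Lebesgue measure of the normal fibres. Each fibre meets a ball of radius $a$ in measure at most $ca^{q-d}$. So the conditional density of $Y_0$ is at most $ca^{-d}$. Hence $W:=a^d\hat f(Y_0)/\hat F(E)$ has conditional mean at most $c$. If $\hat F(E)=0$, then $\hat f(Y_0)=0$ almost surely and we put $W:=0$. The first claim follows from $E\subset B(Y_0,c_*a)$. Finally $a\le\eta\min_{i\ge1}\rho(X_0,X_i)\le2\eta R'$, which gives the second.
\end{proof}

We build admissible families from a finite non-empty set $Z$. For $k\ge0$, a \emph{$k$-cluster} is a connected component of the graph joining the points of $Z$ at distance at most $2^{-k}$. Each $k$-cluster $\Gamma$ has a \emph{plateau function}
$$\psi_{k,\Gamma}(x):=\min\big(2^{-k-2},(2^{-k-1}-\rho(x,\Gamma))_+\big).$$
Fix also maximal $2^{-k}$-separated sets $N_k\subset\cM$. The \emph{tent functions} of $Z$ are
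$$\chi_{k,v}(x):=\big(2^{1-k}-\rho(x,v)\big)_+,\qquad v\in N_k,\quad3\cdot2^{-k}\le\rho(v,Z)\le9\cdot2^{-k}.$$

\begin{lemma}\label{L:adm}
The plateau and tent functions of $Z$ form a $c$-admissible family, with $c$ independent of $Z$.
\end{lemma}

\begin{proof}
If $\chi_{k,v}(x)>0$, then $2^{-k}<\rho(x,Z)<11\cdot2^{-k}$. This leaves at most four values of $k$, and boundedly many $v$ for each. The tents are $1$-Lipschitz and at most $2$, so they are $c$-admissible.

For $t\in J_k:=[2^{-k-2},2^{-k-1}]$, the open sets $U_{\Gamma,t}:=\{x:\rho(x,\Gamma)<t\}$ of the $k$-clusters are disjoint. Their union is $\{x:\rho(x,Z)<t\}$, and $\psi_{k,\Gamma}=\int_{J_k}\mathbf 1_{U_{\Gamma,t}}\,dt$. Hence the plateau functions sum to at most $1/2$. Now join $x$ and $y$ by a shortest geodesic. The sum $\sum_\Gamma|\mathbf 1_{U_{\Gamma,t}}(x)-\mathbf 1_{U_{\Gamma,t}}(y)|$ is at most $2$. By connectedness, it vanishes unless $\rho(\cdot,Z)$ takes the value $t$ on the geodesic. These values $t$ form an interval of length at most $\rho(x,y)$. Integrating over $J_k$ and summing over $k$ gives the bound $2\rho(x,y)$.
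\end{proof}

\begin{lemma}\label{L:ghost}
Let $P\in\cP$, $n\in\bN$ and $\eta>0$. There is a random $\eta$-admissible family, independent of $X_0,\dots,X_n$, which has an index $\iota$ as in Lemma \ref{L:move} with
$$\bE\log a\ge\bE\log R_n-c_\eta.$$
\end{lemma}

\begin{proof}
Let $Z_1,Z_2,\dots$ be independent auxiliary samples of size $n$ from $P$. Take all plateau and tent functions of $Z_l$, $l\ge1$, multiplied by $c\eta l^{-2}$. By Lemma \ref{L:adm}, this family is $\eta$-admissible if $c$ is small. To have a fixed index set, label each cluster by its first sample point and set the absent functions to zero.

Write $R=R_n$. Call $l$ \emph{good} if the point $z\in Z_l$ nearest to $X_0$ has $\delta:=\rho(z,X_0)\le R$, and all other points of $Z_l$ are at distance at least $R$ from $X_0$. We claim that one of the functions of a good $Z_l$ exceeds $R/128$ at $X_0$ and vanishes outside $B(X_0,R)$, hence at $X_1,\dots,X_n$.

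If $\delta\le R/16$, choose $k$ with $R/4<2^{-k}\le R/2$. Then $\{z\}$ is a $k$-cluster. Its plateau function equals $2^{-k-2}>R/16$ at $X_0$ and vanishes outside $B(z,R/4)$.

If $\delta>R/16$, choose $k$ with $4\cdot2^{-k}\le\delta<8\cdot2^{-k}$, and $v\in N_k$ with $\rho(v,X_0)<2^{-k}$. Then $\chi_{k,v}$ is a tent function of $Z_l$. It exceeds $2^{-k}>R/128$ at $X_0$ and vanishes outside $B(X_0,3\cdot2^{-k})$. The claim is proved.

Using the first good index $l^*$, we get $a\ge c\eta R/(l^*)^2$. It remains to bound $\bE\log l^*$. Given $X_0$, represent the distances from $X_0$ to all the other points by applying their common quantile function to iid uniform variables. Let $U$ be the smallest of the variables attached to $X_1,\dots,X_n$. The index $l$ is good if exactly one of the variables attached to $Z_l$ is below $U$. Given $U$, these events are independent and have probability $nU(1-U)^{n-1}$. By Jensen's inequality,
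\[
\bE\log l^*\le-\bE\log\big(nU(1-U)^{n-1}\big)=\sum_{i=1}^n\frac1i-\log n+\frac{n-1}n\le2.\qedhere
\]
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{T:main}]
Let $\phi\in\Phi_\eps$ be the random deformation of the family in Lemma \ref{L:ghost}. Given $\phi$, the points $Y_i=\phi(X_i)$ are iid with law $\nu:=\phi_*P$. For any estimator, Lemma \ref{L:move} gives
\begin{equation}\label{three}
\hat f(Y_0)\le a^{-d}\cdot W\cdot\frac{\hat F(B(Y_0,R'/3))}{\nu(B(Y_0,R'))}\cdot\nu(B(Y_0,R')).
\end{equation}
The last three factors have means at most $c$, $1$ and $1/(n+1)$, by Lemma \ref{L:move}, Lemma \ref{L:mass} and (\ref{rank}). So $\log^+\hat f(Y_0)$ is integrable, and Jensen's inequality applied to each factor yields
$$\bE\,\ell_n(\hat f,\phi_*P)=\bE[-\log\hat f(Y_0)]\ge\log n+d\,\bE\log a-c\ge A_n(P)-c_\eps.$$
This is the first inequality of (c), and the second is trivial. The third follows from (a), since $A_n(\phi_*P)\le A_n(P)+c$ and $\Delta_n(\phi_*P)\le\Delta_n(P)+2\log2$ for every $\phi\in\Phi_\eps$.
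\end{proof}

\begin{example}\label{E:sharp}
The lacunarity term cannot be removed, even when $P$ is known. Let $r_*$ be half the injectivity radius, fix $o\in\cM$, and let $1\le t\le n$. Let $P$ be the law of a point at distance $\varrho$ from $o$ in a uniform direction, where $\log(r_*/\varrho)$ is uniform on $[0,nt]$. Its density is at most $c/(nt\varrho^d)$. So every estimator has
$$\ell_n(\hat f,P)\ge\log(nt)+d\,\bE\log\varrho-c.$$
With $\varrho_i:=\rho(o,X_i)$ we have $R_m\le2\max(\varrho_0,\min_{1\le i\le m}\varrho_i)$. Hence
$$\bE\log R_m\le\bE\log\varrho+\frac{nt}{(m+1)(m+2)}+c,$$
which is also true for $m=0$. Moreover $\bP(R_n\le u\varrho_0)\le cu^d$ for $u\le1/2$, so $\bE\log R_n\ge\bE\log\varrho-c$. Thus $\Delta_n(P)\le ct$ and $A_n(P)\le\log n+d\,\bE\log\varrho+c$. It follows that
$$\ell_n(\hat f,P)\ge A_n(P)+\log t-c\ge A_n(P)+\log(1+\Delta_n(P))-c.$$
\end{example}

\section{Arbitrary catalogues}\label{S:cat}

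We now drop all probabilistic assumptions. A \emph{catalogue} is a sequence $y=(y_1,\dots,y_n)$ of $n\ge2$ distinct points. A \emph{forecasting method} $\hat f$ consists of one estimator for each sample size. Its total loss is
$$\cL(\hat f,y):=\sum_{i=2}^n-\log\hat f(y_1,\dots,y_{i-1};y_i).$$
For a set $S$ of $n$ points, let $\cC_\eps(S)$ consist of all orderings of all the sets $\phi(S)$, $\phi\in\Phi_\eps$. In terms of the edge lengths of the minimum spanning tree, put
$$\cE(S):=\sum_{j=1}^{n-1}\log(nh_j^d).$$
We write $\cE(y)$ and $\Delta(y)$ for the values at the underlying set. Spanning tree functionals are known as entropy estimators for laws with a density \citep{HM}. The next theorem gives $\cE$ a meaning for every finite set.

\begin{theorem}\label{T:cat}
Assume the manifold case, and let $n\ge2$.

{\rm(a)} For every set $S$ of $n$ points and every $0<\eps\le1$,
$$\cE(S)-c_\eps n\le\inf_{\hat f}\sup_{y\in\cC_\eps(S)}\cL(\hat f,y)\le\cE(S)+cn.$$

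{\rm(b)} For every catalogue $y$ of length $n$ and every $\theta\ge1$,
$$\cL(\hat f^\theta,y)\le\cE(y)+(n-1)\Lambda_\theta(\Delta(y))+cn.$$

{\rm(c)} There is a constant $t_*\ge1$ such that, over catalogues of length $n$ and for all $t\ge t_*$,
$$\Big|\inf_{\hat f}\sup_{y:\,\Delta(y)\le t}\big(\cL(\hat f,y)-\cE(y)\big)-(n-1)\log t\Big|\le cn.$$
\end{theorem}

\begin{proof}
\emph{The upper bound in} (a). Summing over all bijections $\sigma:S\to\{1,\dots,n\}$, define
$$Q(y):=\frac1{n!}\sum_\sigma\prod_{j=1}^{n-1}p_{(2h_j/c_\diamond)^2}\big(y_{\sigma(x_j')},y_{\sigma(x_j'')}\big).$$
Integrating out the leaves one at a time shows that $Q$ is a positive probability density on $\cM^n$ with uniform first marginal. Its successive conditional densities form a method with total loss $-\log Q$. On $\cC_\eps(S)$, (\ref{heat}) gives $Q\ge c^n(n!)^{-1}\prod_jh_j^{-d}$. We conclude by $n!\le n^{n-1}$.

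\emph{The lower bound in} (a). Let $X_1,\dots,X_n$ be a uniformly random ordering of $S$. Let $\phi\in\Phi_\eps$ be the random deformation of the plateau functions of $S$, multiplied by $c\eta$, and let $Y_i:=\phi(X_i)$. For $i\ge2$ let $k_i$ be the least $k$ such that the $k$-cluster of $X_i$ contains no earlier point. The plateau function of this cluster vanishes at $X_1,\dots,X_{i-1}$. So Lemma \ref{L:move} applies to the forecast of $Y_i$, with $a_i=c\eta2^{-k_i}$. By (T1),
$$\#\{i\ge2:k_i\le k\}=\#\{k\text{-clusters}\}-1=\#\{j:h_j>2^{-k}\}.$$
Hence the numbers $2^{-k_i}$ are, in some order, the largest powers of two strictly below the $h_j$. Thus $\prod_{i\ge2}a_i\ge c_\eps^{\,n}\prod_jh_j$.

Given $\phi$ and the earlier points, $Y_i$ has the uniform law $\nu_i$ on the remaining $n-i+1$ points of $\phi(S)$. Let $R_i'$ be its distance to the earlier points. Given $\phi$ and $Y_i$, list the other $n-1$ points by their distance from $Y_i$. The earlier points form a uniform subset of size $i-1$, so the first of them has mean position $n/i$ in the list. This position bounds the number of points of $\phi(S)$ in $B(Y_i,R_i')$. Therefore
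\begin{equation}\label{rank2}
\bE\,\nu_i(B(Y_i,R_i'))\le\frac n{i(n-i+1)}.
\end{equation}
Now use (\ref{three}) at each step, with (\ref{rank2}) in place of (\ref{rank}). We obtain
$$\bE\,\cL(\hat f,Y)\ge d\sum_j\log h_j+\log\frac{n!\,(n-1)!}{n^{n-1}}-c_\eps n\ge\cE(S)-c_\eps n.$$

(b) Let $\delta_i:=\min_{m<i}\rho(y_i,y_m)$ for $i\ge2$. Lemmas \ref{L:point} and \ref{L:count}, with $S_{y_i}=\{y_1,\dots,y_{i-1}\}$, give
\begin{equation}\label{seq}
\cL(\hat f^\theta,y)\le\sum_{i=2}^n\log\big((i-1)|B(y_i,\delta_i)|\big)+(n-1)\Lambda_\theta(\Delta(y))+cn.
\end{equation}
The point $y_1$ and the points $y_i$ with $\delta_i\ge r$ form an $r$-separated set. By (\ref{packing}),
$$\sum_i\log\delta_i-\sum_j\log h_j=\int_0^1\big(\#\{i:\delta_i\ge r\}-\#\{j:h_j\ge r\}\big)\frac{dr}r\le2n.$$
Since $|B(y_i,\delta_i)|\le c\delta_i^d$, the claim follows.

(c) The upper bound is (b) with $\theta=t$. For the lower bound let $\theta\ge1$, and let $r_*$ be as in Example \ref{E:sharp}. Draw $z_0$ from $\mu$. Independently for $1\le i\le n-1$, place $z_i$ at distance $\varrho_i$ from $z_0$ in a uniform direction, with $\log(r_*/\varrho_i)$ uniform on $[2i\theta,(2i+1)\theta]$. The star centred at $z_0$ is a spanning tree, so $\prod_i\varrho_i\ge\prod_jh_j$ by (T3). The joint density is thus at most
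$$\prod_i\frac{c}{\theta\varrho_i^d}\le\Big(\frac c\theta\Big)^{n-1}\prod_jh_j^{-d}.$$
Since $\varrho_{i+1}\le\varrho_i/e$, the unique closest pair is $\{z_0,z_{n-1}\}$. So the unordered set has at most two possible labellings. The density $g$ of the randomly reordered sequence therefore satisfies
$$-\log g(y)\ge\cE(y)+(n-1)\log\theta-cn.$$
Moreover $r_{z_i}\ge\varrho_i/2$ for $i\ge1$, and $r_{z_0}\ge r_*e^{-2n\theta}$. Hence $\Delta(y)\le t_*\theta$ on $\{g>0\}$, for a constant $t_*\ge1$. For any method, $\exp(-\cL(\hat f,\cdot))$ is a probability density on $\cM^n$. It is therefore at most $g$ at some point of $\{g>0\}$. Taking $\theta=t/t_*$ completes the proof.
\end{proof}

\begin{remark}
$(\alpha)$ Inequality (\ref{seq}) holds on every space satisfying Assumptions I and II. Both $\cE(y)$ and $\Delta(y)$ can be computed from the catalogue.

$(\beta)$ The lower bound in (a) ranges over all orderings. It limits what can be gained from the geometry of a catalogue. It does not exclude further gains from a model of its time structure, such as that of \cite{Ogata}.

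$(\gamma)$ \cite{CGW} hold out $20\%$ of a fixed catalogue at random. Parts (a) and (b) of Theorem \ref{T:main} hold for this protocol, whatever the dependence between the events. Let $X_0,\dots,X_n$ be drawn without replacement from $N$ distinct points, with $n\le0.8N$, and define $A_n$ and $\Delta_n$ as before. The proof of (a) used only exchangeability. In the proof of (b), replace $P$ by the uniform law on the test set. As in (\ref{rank2}), the right side of (\ref{rank}) becomes $N/((n+1)(N-n))\le5/(n+1)$.
\end{remark}

\section{Applications to seismicity}\label{S:seis}

We assume the manifold case. In this section the constants may also depend on $P$ and on the fixed parameters, but not on $n$ or on the bandwidth. Call $P$ \emph{$D$-regular}, where $0<D\le d$, if $P(B(x,r))\sim r^D$ for $x\in\supp P$ and $0<r\le1$. Normalized length on a finite network of smooth plate boundaries is $1$-regular. Non-integer values of $D$ describe fractal fault systems.

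Given $X_0\in\supp P$, the probability that $n^{1/D}R_n<t$ is at most $ct^D$, and the probability that $n^{1/D}R_n>t$ is at most $\exp(-ct^D)$. Hence
\begin{equation}\label{Rreg}
\bE\big[\,|\log(n^{1/D}R_n)|\ \big|\ X_0\big]\le c.
\end{equation}
So $A_n(P)=(1-d/D)\log n+O(1)$ and $\Delta_n(P)\le c$. By Theorem \ref{T:main},
\begin{equation}\label{gainD}
G_n(\hat f^1,P)\sim n^{(d-D)/D},
\end{equation}
and this order is optimal. The estimator knows neither $D$ nor the support.

\subsection{A single bandwidth}
Let $\tau>d$, and let $\hat f_h$, $0<h\le1$, be estimators, not necessarily normalized, with
\begin{equation}\label{single}
0\le\hat f_h(y)\le C_0\Big(1+\frac1n\sum_{i=1}^n\cD_{h,\tau}(X_i,y)\Big).
\end{equation}
This covers the rectified spectral estimators of \cite{CGW}, before their series is truncated.

\begin{proposition}\label{P:single}
{\rm(a)} If $P$ is $D$-regular with $D<d$, then $G_n(\hat f_h,P)\le ch^{D-d}$.

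{\rm(b)} Let $P=\frac12(P_1+P_2)$, where $P_j$ is $D_j$-regular, $D_1<D_2<d$, and the supports are disjoint. There is $\gamma>0$ such that every data-driven bandwidth $\hat h$ satisfies
$$G_n(\hat f_{\hat h},P)\le cn^{-\gamma}\,G_n(\hat f^1,P).$$
\end{proposition}

\begin{proof}
(a) We have $\cD_{h,\tau}\le c(h+\rho)^{-d}$. For $y\in\supp P$, summing over dyadic annuli gives $\int(h+\rho(x,y))^{-d}dP(x)\le ch^{D-d}$. Jensen's inequality gives the claim.

(b) Put $\kappa_j:=(d-D_j)/D_j$. For $y\in\supp P_j$ we have $P(B(y,r))\sim r^{D_j}$, so (\ref{Rreg}) holds there with $D=D_j$. Theorem \ref{T:main} gives $G_n(\hat f^1,P)\sim n^{(\kappa_1+\kappa_2)/2}$. Put $I_j(h):=\int\log\hat f_h\,dP_j$. Below, $W$ denotes non-negative random variables of bounded mean that do not depend on $h$.

Let $U(y):=1+n^{-1}\sum_i\rho(y,X_i)^{-d}$, and let $R(y)$ be the distance from $y$ to the sample. Take $y\in\supp P_j$, $0<t\le1$ and $r=tn^{-1/D_j}$. Then $\bP(R(y)<r)\le ct^{D_j}$ and $\bE[U(y);R(y)\ge r]\le cr^{D_j-d}$. Hence $\bP(U(y)>t^{-d}n^{\kappa_j})\le ct^{D_j}$. As $\hat f_h\le cU$,
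$$I_j(h)\le\kappa_j\log n+W\qquad\text{for all }h.$$
Fix $1/D_2<\beta<1/D_1$ and put $h_*:=n^{-\beta}$. For $h\ge h_*$ we have $\cD_{h,\tau}\le c(h_*+\rho)^{-d}$, so the computation in (a) gives
$$I_1(h)\le\beta(d-D_1)\log n+W.$$
For $h\le h_*$ we have $\hat f_h(y)\le c+c(h_*/R(y))^{\tau-d}U(y)$, so
$$I_2(h)\le\big(\kappa_2-(\tau-d)(\beta-1/D_2)\big)_+\log n+W.$$
These two coefficients are strictly smaller than $\kappa_1$ and $\kappa_2$ respectively. Thus $I_1(\hat h)+I_2(\hat h)\le(\kappa_1+\kappa_2-2\gamma)\log n+W$ for some $\gamma>0$, and we take expectations.
\end{proof}

For plate boundaries on the sphere, $d=2$ and $D=1$, and (\ref{gainD}) is of order $n$. The H\"older bandwidth $h=n^{-1/(2s+2)}$ has gain at most $cn^{1/(2s+2)}$. This bound improves as $s$ decreases to zero, in agreement with the behaviour observed by \cite{CGW}, but its order never exceeds $\sqrt n$.

\subsection{Smooth plate boundaries}
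H\"older smoothness does help when it is assumed of the geometry. For $s\ge1$ let $m$ be the largest integer strictly below $s$. Let $\|u\|_{C^s}$ be the H\"older norm of $u:\bR^q\to\bR^q$, which bounds the derivatives up to order $m$ and the $(s-m)$-H\"older constants of those of order $m$. With $\phi_u$ as in (\ref{phiu}), put
$$\Phi^s_\eta:=\{\phi_u:\|u\|_{C^s}\le\eta\}.$$

\begin{theorem}\label{T:smooth}
Let $P$ be $D$-regular, $s\ge1$, and $\eta>0$ sufficiently small. Then
$$\inf_{\hat f}\sup_{\phi\in\Phi^s_\eta}\ell_n(\hat f,\phi_*P)=-\frac{s(d-D)}D\log n+O(1).$$
\end{theorem}

\begin{proof}
We take $\eta$ so small that all the maps are $2$-bi-Lipschitz. Choose an integer $k_n\ge0$ with $2^{k_n}\sim n^{1/D}$.

\emph{Lower bound.} Let $\chi\ge0$ be smooth on $\bR^q$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. For $k\ge0$ and $v\in N_k$ put
$$\gamma_k:=(1+|k-k_n|)^{-2},\qquad a_k:=c\eta\gamma_k2^{-ks},\qquad\psi_{k,v}(x):=a_k\,\chi(2^k(x-v)).$$
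At each level the supports have bounded overlap, and $\sum_k\gamma_k\le c$. So, if the constant in $a_k$ is small, the family is $\eta$-admissible and its random deformation lies in $\Phi^s_\eta$.

Let $K$ be the least $k\ge0$ with $3\cdot2^{-k}\le\min_{1\le i\le n}|X_0-X_i|$. By (\ref{Rreg}), $\bE|K-k_n|\le c$. If $v\in N_K$ is within $2^{-K}$ of $X_0$, then $\psi_{K,v}$ equals $a_K$ at $X_0$ and vanishes at $X_1,\dots,X_n$. Lemma \ref{L:move} gives
$$\hat f(Y_0)\le W\,W'\,\gamma_K^{-1}a_K^{D-d},\qquad W':=\sum_{k\ge0}\gamma_ka_k^{-D}\hat F(B(Y_0,c_*a_k)).$$
Every ball of radius $r$ has $\phi_*P$-measure at most $cr^D$. Conditioning on $\phi$ and the sample, Fubini's theorem gives $\bE\hat F(B(Y_0,c_*a_k))\le ca_k^D$. So $\bE W'\le c$. By Jensen's inequality,
$$\bE\log\hat f(Y_0)\le s(d-D)\log2^{k_n}+c,$$
which is the required bound.

\emph{Upper bound.} We first count deformations, following \cite{KT}. For $0\le k\le k_n$ take a maximal $2^{-k}$-separated subset of $\supp P$. It has at most $c2^{kD}$ points. At each of them, round the derivatives $\partial^\beta u$, $|\beta|\le m$, to a grid of mesh $2^{-k(s-|\beta|)}$. There are boundedly many outcomes at level $0$. By Taylor's formula, the values at level $k-1$ leave boundedly many choices for each value at level $k$. So there are $N\le e^{cn}$ patterns in all, and two functions with the same pattern differ by at most $c2^{-k_ns}$ on $\supp P$. Hence there are $\phi_1,\dots,\phi_N\in\Phi^s_\eta$ such that each $\phi\in\Phi^s_\eta$ is within $\delta:=cn^{-s/D}$ of some $\phi_j$ on $\supp P$.

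Define the probability densities
$$g_j(y):=\frac12+\frac12\int\frac{\mathbf 1\{\rho(\phi_j(x),y)<3\delta\}}{|B(\phi_j(x),3\delta)|}\,dP(x).$$
If $\phi_j$ approximates $\phi$ and $x_0\in\supp P$, then integrating over $B(x_0,\delta)$ gives $g_j(\phi(x_0))\ge c\delta^{D-d}$. We combine these densities by the progressive mixture rule of \cite{YB}. Let $Q_0:=1$, $Q_i(y_1,\dots,y_i):=N^{-1}\sum_jg_j(y_1)\cdots g_j(y_i)$, and
$$\hat f(y):=\frac1{n+1}\sum_{i=0}^n\frac{Q_{i+1}(Y_1,\dots,Y_i,y)}{Q_i(Y_1,\dots,Y_i)}.$$
Here $Y_1,Y_2,\dots$ are iid with law $\phi_*P$. Convexity of $-\log$ and telescoping give
$$\ell_n(\hat f,\phi_*P)\le\frac{\bE[-\log Q_{n+1}(Y_1,\dots,Y_{n+1})]}{n+1}\le\frac{\log N}{n+1}+(d-D)\log\delta+c,$$
which completes the proof.
\end{proof}

On the sphere, the optimal gain per event is thus of order $n^s$ if the plate boundaries are known up to a $C^s$ deformation, and of order $n$ if they are known only up to a bi-Lipschitz one. In the second case this knowledge is worth at most a constant factor, since the spanning tree estimator reaches the order $n$ from the catalogue alone.

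\end{document}
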